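# Near Optimality of Markov and Stationary Policies for Multi-Input Systems with Colored Noise, and its Failure for Fractional Brownian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise driving a controlled system is not white, one expects a good controller to need memory. We show that it often does not. Consider $\dot X=b(X,U)+\sigma(X)\dot\xi$ with bounded Lipschitz coefficients, uniformly invertible $\sigma$ and relaxed controls. If $\dot\xi$ has càdlàg paths, whatever its law, and the control acts in two independent directions at every state, then every admissible control is a limit of Lipschitz policies $h(t,X_t)$. If $\dot\xi$ is continuous, the initial state is deterministic and three fixed linear coordinates are actuated, then time-invariant Lipschitz policies $h(X_t)$ suffice. These policies are therefore near optimal among all admissible controls, for bounded continuous finite horizon and discounted costs. In general neither number of inputs can be lowered, and absolute continuity of $\xi$ is not enough. Additive fractional Brownian noise behaves in the opposite way: limits of Markov controls are Markov, and for every $H\neq1/2$ there is a problem in which they are strictly suboptimal. We also show that the uniform Lipschitz bound in the finite horizon robustness theorem of Pradhan, Selk and Yüksel cannot be removed.

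## 1 Introduction

For controlled diffusions, nothing is lost by using a controller that reads only the current state [2]. This rests on the independence of Brownian increments. Physical noise is colored, and then the past of the state carries information about the future of the noise. It is natural to ask how much is lost by ignoring that information.

The question arises in the robustness theory of Pradhan, Selk and Yüksel [15]. Using rough paths, they prove that a Lipschitz policy designed for a Brownian model stays near optimal under near-Brownian noise. Their theorems compare it with state feedbacks that obey a fixed Lipschitz bound: policies $h(t,x)$ for the finite horizon cost, and $h(x)$ for the discounted cost. They note in [15, Section 5.3] that such policies may be suboptimal for the true system. The standard methods do not decide whether they are.

- **Markovian methods.** Dynamic programming and mimicking theorems [11] use the independence of the noise increments.
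- **Wide-band limits.** Kushner and Runggaldier [12] prove near optimality of state feedback for mixing noise as its correlation time tends to zero. This does not cover a fixed noise.
- **Enlarged states.** Signatures [3] and finite windows of observations [13] give near optimal controls by supplying the controller with memory.

In this paper we show that, with enough inputs, the plant can supply the memory. An arbitrarily small part of the control confines the state to a network of thin tubes, and the tube that the state occupies records the past. The feedback never observes the noise, which may be much stronger than the control and may throw the state out of its tube at random times. The main task is to preserve the record when this happens. A time-invariant feedback must also build its own clock.

**Contributions.** Under the assumptions of Section 2, we prove the following.

- **Two inputs.** If $\dot\xi$ is càdlàg, Lipschitz Markov policies are dense in the admissible controls (Theorem 5.1). No Markov, Gaussian, mixing or moment assumption is made. This covers the Wong–Zakai, Karhunen–Loève and mollified approximations, and Ornstein–Uhlenbeck and telegraph noise.
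- **Three inputs.** If $\dot\xi$ is continuous and the initial state is deterministic, Lipschitz stationary policies are dense (Theorem 5.2).
- **Fractional noise.** Markov controls form a closed set when the noise is additive, or when $H>1/3$ and $\sigma\in C_b^3$ (Theorem 6.2). They can be strictly suboptimal for every $H\ne1/2$ (Theorem 6.3).
- **Sharpness.** Density can fail for a noise that is absolutely continuous and smooth except at one instant (Theorem 6.3), and with one input fewer (Proposition 6.4).

Transmitting information through small changes of a control is an old idea in decentralized control; see Bismut [4], Sandell and Athans [17], and Sahai and Mitter [16]. There the receiver has its own memory. Our tubes are smoothed sliding modes [8], and assembling a feedback from local pieces resembles the patchy feedbacks of Ancona and Bressan [1]. The negative results use the density method of Fournier and Printems [9] and Debussche and Romito [6], and Borkar's topology on Markov controls [5].

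## 2 Description of the Problem

### 2.1 The True Model

Let $\mathbb U$ be a compact metric space and $\xi$ a continuous $\mathbb R^d$-valued process with $\xi_0=0$. The state solves
$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,d\xi_t. \tag{1}$$
The initial state may be random and may depend on $\xi$. An *admissible control* is a $\mathcal P(\mathbb U)$-valued process that is progressively measurable for the completed filtration $(\mathcal F_t)$ generated by $X_0$ and $\xi$. Functions of the action are extended to $\mathcal P(\mathbb U)$ by integration. On measures, $\|\cdot\|$ is the total variation norm.

The following assumptions hold throughout. They are implied by those of [15].

- **(A1)** $b$ is bounded, continuous, and Lipschitz in $x$ uniformly in the action.
- **(A2)** $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$ is bounded and Lipschitz, with bounded inverse.
- **(A3)** The running cost $c$ and the terminal cost $\Psi$ are bounded and continuous.

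The input conditions are as follows.

- **(I2)** For every $x$, the set $b(x,\mathbb U)$ is not contained in a line.
- **(I3)** There is a linear map $\Pi:\mathbb R^d\to\mathbb R^3$ such that, for every $x$, the set $\Pi b(x,\mathbb U)$ is not contained in a plane.

If $b(x,\zeta)=f(x)+B\zeta$ and $\mathbb U\subset\mathbb R^m$ has nonempty interior, they say that $B$ has rank at least two and at least three, respectively.

A *Lipschitz Markov policy* is a Lipschitz map $h:[0,\infty)\times\mathbb R^d\to\mathcal P(F)$, where $F\subset\mathbb U$ is finite. It is *stationary* if it does not depend on $t$. We write $(X^h,U^h)$ for the closed loop, so that $U^h_t=h(t,X^h_t)$.

### 2.2 Cost Evaluation Criteria

The finite horizon and discounted costs are
$$\mathcal J_T(U)=\mathbb E\Big[\int_0^Tc(X_t,U_t)\,dt+\Psi(X_T)\Big],\qquad \mathcal J_\alpha(U)=\mathbb E\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,dt .$$
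Their infima over all admissible controls are $\mathcal J_T^*$ and $\mathcal J_\alpha^*$.

### 2.3 Problem Statement

We write $(X^n,U^n)\to(X,U)$ on $[0,T]$ if, in probability, $X^n\to X$ uniformly and $U^n_t(d\zeta)dt\to U_t(d\zeta)dt$ weakly. A class of policies is *dense* if, for every $T$, every admissible pair is such a limit of closed loops from the class. Our goal is to determine when Lipschitz Markov and stationary policies are dense, and hence near optimal.

## 3 Supporting Results

In this section $\xi$ is absolutely continuous, so (1) is an ordinary differential equation.

**Lemma 3.1.** *Fix a noise path and an initial state.*

(i) *If $U^n\to U$ weakly, then $X^n\to X$ uniformly on $[0,T]$.*

(ii) *If $h$ is Borel in $t$ and $L$-Lipschitz in $x$, then every controlled pair satisfies*
$$\sup_{t\le T}|X_t-X^h_t|+\int_0^T\|U_t-U_t^h\|\,dt\le C\int_0^T\|U_t-h(t,X_t)\|\,dt,$$
*where $C$ depends only on $b,\sigma,L,T$ and $\int_0^T|\dot\xi|\,dt$.*

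*Proof.* In (i), the functions $t\mapsto\int_0^t(b(X,U^n)-b(X,U))\,ds$ are equi-Lipschitz and tend to zero pointwise, hence uniformly. Both claims now follow from Gronwall's inequality. ∎

A *step control* has the form $U_t=\phi_i(X_0,\xi_{\cdot\wedge iT/n})$ on $[iT/n,(i+1)T/n)$. Here the maps $\phi_i:\mathbb R^d\times C([0,T];\mathbb R^d)\to\mathcal P(F)$ are Lipschitz and $F$ is finite.

**Lemma 3.2.** *Every admissible pair is a limit of pairs with step controls.*

*Proof.* Push $U$ forward to a fine finite net $F$. On each grid interval, replace it by its average over the preceding interval, using a constant on the first. These controls converge weakly to $U$. Each value is a Borel function of $(X_0,\xi_{\cdot\wedge iT/n})$. Approximate this function in $L^1$ by a Lipschitz one, project onto the simplex $\mathcal P(F)$, and apply Lemma 3.1(i). ∎

**Lemma 3.3.** *Let $Q$ be a closed cube and $\Pi:\mathbb R^d\to\mathbb R^k$ a linear map. Suppose that $\Pi b(x,\mathbb U)$ affinely spans $\mathbb R^k$ for all $x\in Q$. Then there are a finite set $F$, a measure $\mu_0\in\mathcal P(F)$, a number $\kappa_0\in(0,1]$ and a Lipschitz map $\mu:\mathbb R^d\times[-\kappa_0,\kappa_0]^k\to\mathcal P(F)$ such that*
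$$\Pi b(x,\mu(x,a))=\Pi b(x,\mu_0)+a\qquad(x\in Q).$$

*Proof.* By compactness, choose $F$ so that $\Pi b(x,F)$ affinely spans $\mathbb R^k$ for all $x\in Q$. Let $\mu_0$ be uniform on $F$. The vectors $w_\zeta(x)=\Pi b(x,\zeta)-\Pi b(x,\mu_0)$ sum to zero, and $S(x)=\sum_\zeta w_\zeta w_\zeta^{\mathsf T}$ is invertible. Give $\zeta$ the mass $|F|^{-1}+w_\zeta(x)^{\mathsf T}S(x)^{-1}a$, which is positive for small $a$. Extend to all $x$ by projecting onto $Q$. ∎

**Definition 3.4.** A *switched control* has the form $U_t=h_{M_t}(t,X_t)$. The *mode* $M_t$ is a right-continuous process with finitely many values, which can jump only at finitely many deterministic times. Each $h_m$ is Borel in $t$, uniformly Lipschitz in $x$, and supported on a finite set of actions. The modes are *separated* on an event $G$ if there is $D>0$ such that, for all $t$ and all $\omega,\omega'\in G$,
$$M_t(\omega)\ne M_t(\omega')\ \Longrightarrow\ |X_t(\omega)-X_t(\omega')|\ge D .$$

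**Lemma 3.5.** *If a switched control $U$ on $[0,T]$ is separated on $G$, there are Lipschitz Markov policies $h^n$ with $\int_0^T\|U^{h^n}_t-U_t\|\,dt\to0$ on $G$.*

*Proof.* Let $d_m(t,x)$ be the distance from $x$ to $\{X_t(\omega):\omega\in G,\ M_t(\omega)=m\}$, and put $\chi_m=(1-2d_m/D)^+$. These functions are Lipschitz in $x$. They are Borel in $t$, because $d_m$ is an infimum of continuous functions between switching times. At each point, at most one of them is nonzero. For a fixed action $\zeta_0$, set
$$h=\sum_m\chi_mh_m+\Big(1-\sum_m\chi_m\Big)\delta_{\zeta_0}.$$
Then $U_t=h(t,X_t)$ on $G$.

Mollify $h$ in time. The resulting policies are Lipschitz, with a common constant in $x$. For almost every $t$ they converge to $h(t,x)$ for all rational $x$, hence for all $x$. Apply Lemma 3.1(ii) to them. ∎

## 4 Storing the Past in the State

In this section and Section 5.1, $\dot\xi$ is càdlàg and $|\cdot|$ is the maximum norm. For $R\ge1$, let $\Omega_R$ be an event on which, for $t\le T$, every controlled path satisfies $|X_t|\le R$, and $|b(x,\zeta)+\sigma(x)\dot\xi_t|\le R$ for all $x,\zeta$. Càdlàg paths are bounded on $[0,T]$, so we can arrange that $\mathbb P(\Omega_R)\to1$.

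The following proposition lets one cloud of trajectories pass through another without contact, at an arbitrarily small cost in control.

**Proposition 4.1.** *Let $[s,s']\subset[0,T]$, and let $A,O\subset\Omega_R$ be disjoint events. Suppose that the controlled state has been constructed up to time $s$ on $A$ and up to time $s'$ on $O$, and that*
$$|X_s(\omega)-X_s(\omega')|\ge D>0\qquad(\omega\in A,\ \omega'\in O).$$
*Suppose that Lemma 3.3 applies to a cube containing the $R(s'-s)$-neighborhood of $X_s(A)$, with $\Pi$ a projection onto two coordinates. Let $\nu\in\mathcal P(\mathbb U)$ be finitely supported and let $\lambda,\varepsilon\in(0,1)$.*

*After discarding from $A\cup O$ an event of probability at most $\varepsilon$, one can continue the state on $A$ to time $s'$ by a switched control with $\|U_t-\nu\|\le2\lambda$ and separated modes. Here $O$ is counted as one further mode.*

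In the proof, each mode holds $\Pi X$ near a moving point, its *rail*. When the noise pushes the path away, the path meets moving lattices that try all velocities in turn. One of them captures it and passes it to a much thinner rail. Rails are lines in three-dimensional space-time, so they can be placed to miss the other trajectories.

*Proof.* **Step 1: The planar equation.** Put $\eta=\lambda\kappa_0/8$ and $Y=\Pi X$. Each mode $m$ will use
$$h_m(t,x)=(1-\lambda)\nu+\lambda\mu\big(x,a_m(t,\Pi x)/\lambda\big),\qquad |a_m|\le8\eta.$$
Then $\|U_t-\nu\|\le2\lambda$, and
$$\dot Y_t=V_t+a_m(t,Y_t),\qquad V_t=\Pi\big[b(X_t,(1-\lambda)\nu+\lambda\mu_0)+\sigma(X_t)\dot\xi_t\big].$$

Every controlled path is $R$-Lipschitz and $\dot\xi$ is càdlàg. Hence $[s,s')$ splits into finitely many half-open intervals, depending only on the noise, on each of which $V$ oscillates by at most $\eta$. We call them *calm intervals*. After discarding probability $\varepsilon/2$, their number is at most a constant $K$. Put $\varepsilon'=\varepsilon/(8(K+1))$, and fix an $\eta$-net $v_0,\dots,v_{N-1}$ in $[-R,R]^2$.

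**Step 2: The induction hypothesis.** Stage $j$ consists of a retained event $G_j$, times $\tau_0\le\dots\le\tau_j\le s'$, and the state up to $\tau_j$. On $A$ we have $\tau_0=s$, and on $O$ all $\tau_i$ equal $s'$. If $\tau_i<s'$, the path enters at that time one of finitely many modes of generation $i$. This mode determines $\tau_i$. At stage $j$, the last mode entered is regarded as kept until $s'$, and the fields $a_m$ of generation $j$ have not yet been chosen.

Generation $0$ has a single mode. A mode of generation $j\geq1$ has an affine rail $\gamma_m:[s,s']\to\mathbb R^2$ with slope at most $2R$, and the generation has a radius $r_j>0$. Define the gauge of a mode by
$$g_m(t,y)=5+\frac{4R(t-s)}D\quad(j=0),\qquad g_m(t,y)=\frac{|y-\gamma_m(t)|}{r_j}\quad(j\ge1).$$

Consider arbitrary $R$-Lipschitz continuations of the paths beyond $\tau_j$. Call a path *$j$-confined at $t$* if $t\le\tau_j$, or if $g_m(t,Y_t)\le6$ for its mode $m$ of generation $j$. We require the following on $G_j$.

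- **(H1)** There is $D_j>0$ such that, for all continuations, two paths that are $j$-confined at $t$ and have different modes at $t$ are at distance at least $D_j$ at that time.
- **(H2)** If $j\ge1$ and $\tau_j<s'$, then $g_m(\tau_j,Y_{\tau_j})\le1$ and $|V_{\tau_j}-\dot\gamma_m|\le6\eta$.

At stage $0$, confinement on $A$ means $t-s\le D/(4R)$. So (H1) holds with $D_0=D/2$. We now pass from stage $j$ to stage $j+1$.

**Step 3: The fields of generation $j$.** Choose $L\ge1$ such that each gauge of generation $j$ is $L$-Lipschitz in $y$, and $L$-Lipschitz in time along every $R$-Lipschitz path. Put
$$\delta=\frac1{LK(N+2)},\qquad p=\frac{\eta\delta}4 .$$
On the $k$-th *window* $[s+k\delta,s+(k+1)\delta)$, let $w(t)=v_{k\bmod N}$. The moving lattice is $\Lambda(t)=t\,w(t)+p\mathbb Z^2$.

Let $\operatorname{sat}(z)=\max(-1,\min(z,1))$. With all operations taken coordinatewise, and with $\varrho\in(0,p/2)$ to be chosen, set
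$$S(t,y)=-3\eta\operatorname{sat}\Big(\frac{\sin(\pi(y-t\,w(t))/p)}{\sin(\pi\varrho/p)}\Big).$$
For $j=0$ let $a_m=S$. For $j\ge1$ let $\chi=\min(1,(g_m-2)^+)$ and
$$a_m=\chi S-(1-\chi)\,8\eta\operatorname{sat}\big((y-\gamma_m(t))/r_j\big).$$
In both cases $a_m=S$ wherever $g_m\ge3$. Continue each path with its field until $s'$. We call these the *provisional paths*, and write $d_t=\operatorname{dist}(Y_t,\Lambda(t))$.

For an offset $\vartheta\in(0,\delta/3)$, the *ticks* are the times $s+\vartheta+k\delta/3$ in $(s,s')$. A *gate* is a triple $q=(m,t_q,z_q)$, where $m$ is a mode of generation $j$, $t_q$ is a tick, and
$$z_q\in\Lambda(t_q),\qquad |z_q|\le R+1,\qquad g_m(t_q,z_q)\ge4 .$$
The gates will be the modes of generation $j+1$, with rails
$$\gamma_q(t)=z_q+(w(t_q)+\theta_q)(t-t_q),\qquad \theta_q\in[-\eta,\eta]^2 .$$
The numbers of ticks and of gates are bounded by an integer $n\geq 1$ that does not depend on $\vartheta$ or $\varrho$.

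**Step 4: Two estimates that are uniform in $\varrho$.**

(a) For $\rho\le p/4$, let $E_\rho$ be the set of $t\in[\tau_j,s')$ at which
$$g_m(t,Y_t)\ge7/2,\qquad d_t\le\rho,\qquad |V_t-w(t)|>5\eta .$$
We claim that $E_\rho$ has Lebesgue measure at most $C\rho$, with $C$ independent of $\omega$ and $\varrho$.

Let $I\subset[\tau_j,s')$ be the part of a window that lies in one calm interval, and suppose that $I$ meets $E_\rho$. Since $L\delta\le1/2$, we have $g_m\ge3$ on $I$, so $|a_m|\le3\eta$ there. One coordinate of $V-w$ has constant sign and modulus above $4\eta$ on $I$. That coordinate of $Y_t-tw$ is therefore monotone, with speed between $\eta$ and $2R$. It comes within $\rho$ of at most $2R\delta/p+2$ points of $p\mathbb Z$, and spends time at most $2\rho/\eta$ near each. There are at most $K+T/\delta+1$ intervals $I$, which proves the claim.

(b) Let $f:[s,s']\to\mathbb R^2$ be $2R$-Lipschitz with $\min|f|\le R+1$. Let $\theta_q$ be uniformly distributed, $\beta>0$ and $r\le1$. Then
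$$\Pr\big(|\gamma_q(t)-f(t)|\le13r\ \text{ for some }t\in[t_q+\beta,s']\big)\le C_\beta\, r, \tag{2}$$
where $C_\beta$ depends only on $\beta,\eta,R,T$. Indeed, this event puts $\theta_q$ within $13r/\beta$ of the planar curve
$$t\mapsto\frac{f(t)-z_q}{t-t_q}-w(t_q),\qquad t\in[t_q+\beta,s'],$$
whose length is bounded in terms of $\beta,R,T$.

**Step 5: Choice of the parameters.** Take $\rho_1\le\min(p/4,D_j)$ with $3C\rho_1/\delta\le\varepsilon'$. Note that $L\rho_1\le1/2$. Take an integer $J\ge n/\varepsilon'$. For $i=1,\dots,J$, choose $\rho_{i+1}\in(0,\rho_i/2]$ such that
$$n^2\,C_{\rho_i/(8R)}\,\rho_{i+1}\le\varepsilon'.$$
Set $\varrho=\rho_{J+1}$. This fixes the provisional paths. We make three further choices, in order.

1. By (a) and Fubini's theorem, there is an offset $\vartheta$ for which the event that some tick lies in $E_{\rho_1}$ has probability at most $\varepsilon'$. Fix this offset and discard the event.

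2. Each $\omega$ belongs to at most $n$ of the $J$ events $\{d_t\in(\rho_{i+1},\rho_i]\text{ at some tick}\}$. One of these events therefore has probability at most $\varepsilon'$. Discard it. For the corresponding $i$, put $\rho=\rho_i$, $r=r_{j+1}=\rho_{i+1}$ and $\beta=\rho/(8R)$. On the retained event,
$$d_t\notin(r,\rho]\quad\text{at every tick}. \tag{3}$$

3. Draw the $\theta_q$ independently and uniformly, and consider the condition
$$|\gamma_q(t)-f(t)|>13r\qquad\text{for all }t\in[t_q+\beta,s']. \tag{4}$$
By (2), with probability at least $1-\varepsilon'>1/2$, it holds for every $q$ and every $f=\gamma_{q'}$ with $q'\ne q$. Also by (2), the set of $\omega$ for which it fails for some $q$, with $f$ the provisional path $Y(\omega)$, has expected measure at most $\varepsilon'$. By Markov's inequality we can fix slopes for which the first statement holds and this set has measure at most $2\varepsilon'$. Discard the set.

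The remaining event is $G_{j+1}$. We have lost probability at most $4\varepsilon'$.

Let $\tau_{j+1}$ be the first tick $t>\tau_j$ at which $|Y_t-z_q|\le r$ for a gate $q=(m,t,z_q)$ of the path's own mode $m$. This gate is unique, since $r<p/2$. We say that it *captures* the path, and it becomes the new mode. If there is no such tick, put $\tau_{j+1}=s'$. Keep the provisional path up to $\tau_{j+1}$.

At a capture, $g_m(t,Y_t)\ge4-Lr\ge7/2$ and $d_t\le\rho_1$. The tick is not in $E_{\rho_1}$, so $|V_t-w(t)|\le5\eta$. This proves (H2) at stage $j+1$.

**Step 6: Every path is $j$-confined up to $\tau_{j+1}$.** The gauge is at most $5$ at time $\tau_j$. Suppose that it exceeds $6$ at some time $t\le\tau_{j+1}$. Then it is at least $5$ on an interval of length $1/L$ inside $(\tau_j,t)$. A part of this interval, of length at least $(N+2)\delta$, is calm. This part contains $N$ consecutive windows, and on one of them $|V-w|\le2\eta$.

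On that window $a_m=S$. Let $Z$ be a coordinate of $Y_u-uw$. Whenever $\operatorname{dist}(Z,p\mathbb Z)>\varrho$, it moves toward the nearest point of $2p\mathbb Z$ with speed at least $\eta$. Once within $\varrho$ of that point, it stays there. So the times at which $\operatorname{dist}(Z,p\mathbb Z)>\varrho$ form an interval of length at most $p/\eta=\delta/4$, which contains at most one tick.

The window has three ticks and there are two coordinates. Hence $d_u\le\varrho\le r$ at some tick $u$. The nearest lattice point has norm at most $R+1$ and gauge at least $5-Lr\ge4$, so it defines a gate. Thus $\tau_{j+1}\le u<t$, a contradiction.

**Step 7: Proof of (H1) at stage $j+1$.** Let $\omega,\omega'$ be $(j+1)$-confined at $t$, with different modes. If neither has been captured by time $t$, Step 6 and (H1) at stage $j$ give distance at least $D_j$.

Otherwise, label them so that $\omega$ is captured by $q$ and $t_q\le\min(t,\tau_{j+1}(\omega'))$. There are two cases.

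*Case $t\ge t_q+\beta$.* We have $|Y_t(\omega)-\gamma_q(t)|\le6r$. The point $Y_t(\omega')$ is either on its provisional path or within $6r$ of another new rail. By (4), the distance is at least $r$.

*Case $t<t_q+\beta$.* Both paths are $j$-confined at $t_q$. If their stage-$j$ modes differ at $t_q$, their distance at that time is at least $D_j\ge\rho$.

If these modes agree, then $q$ does not capture $\omega'$, because the modes differ at $t$. So $|Y_{t_q}(\omega')-z_q|>r$. By (3) and $\rho<p/2$, this distance exceeds $\rho$. The two paths are then at distance at least $\rho-r\ge\rho/2$ at $t_q$.

In either situation, the distance at $t$ is at least $\rho/2-2R\beta=\rho/4$. So (H1) holds with $D_{j+1}=\min(D_j,r,\rho/4)$.

**Step 8: Termination.** Let $j\ge1$ and $\tau_j<s'$. By (H2), $|V-\dot\gamma_m|\le7\eta$ on the rest of the calm interval containing $\tau_j$. In the region $g_m\le2$, any coordinate of $Y-\gamma_m$ of modulus at least $r_j$ is pushed toward zero with strength $8\eta$. So $g_m\le1$ until that calm interval ends.

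A capture requires $g_m\ge7/2$. Successive captures therefore occur in different calm intervals, and $\tau_{K+1}=s'$. At stage $K+1$ every path is confined at all times, so (H1) is the required separation. The total loss is at most $\varepsilon/2+4(K+1)\varepsilon'=\varepsilon$. ∎

## 5 Main Results

### 5.1 Markov Policies with Two Inputs

**Theorem 5.1.** *Suppose that (A1), (A2) and (I2) hold, and that $\xi$ is the integral of a càdlàg process. Then Lipschitz Markov policies are dense.*

*Proof.* By Lemma 3.2, it suffices to approximate a step control $U$, given by maps $\phi_i$ on a grid of mesh $T/n$. Fix $\varepsilon>0$, and take $R$ with $\mathbb P(\Omega_R)\ge1-\varepsilon$.

By (I2), each point has a neighborhood on which some two-coordinate projection of $b(x,\mathbb U)$ affinely spans the plane. By compactness, there is $\ell>0$ such that Lemma 3.3 applies, with such a projection, to every cube of radius $\ell$ centered in $[-R-1,R+1]^d$. Take $\Delta<1$ dividing $T/n$, with $\Delta^2+R\Delta\le\ell$, and put $s_k=k\Delta$.

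We construct a switched control $\tilde U$, with state $X$, on successive intervals $[s_k,s_{k+1}]$. The events discarded from $\Omega_R$ will have total probability at most $\varepsilon$. Suppose that we have reached $s_k$, with finite-valued readings $\hat X_0,\dots,\hat X_{k-1}$. Suppose also that states $X_{s_k}$ with different lists of readings are a uniformly positive distance apart.

*Reading.* Choose a grid of cubes of side $\Delta^2$ whose faces are null for the law of $X_{s_k}$. Discard the outcomes for which $X_{s_k}$ is very near a face. Let $\hat X_k$ be the center of the cube containing $X_{s_k}$. The lists $(\hat X_0,\dots,\hat X_k)$ divide the retained event into finitely many classes, which are separated at time $s_k$.

*Estimating the noise.* Put $\hat\xi_0=0$, and for $k\ge1$ put
$$\hat\xi_{s_k}=\hat\xi_{s_{k-1}}+\sigma(\hat X_{k-1})^{-1}\big(\hat X_k-\hat X_{k-1}-\Delta\, b(\hat X_{k-1},\nu_{k-1})\big).$$
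Interpolate linearly. Let $\nu_k=\phi_i(\hat X_0,\hat\xi_{\cdot\wedge iT/n})$, where $iT/n\le s_k<(i+1)T/n$. This measure is constant on each class.

*Moving.* Apply Proposition 4.1 on $[s_k,s_{k+1}]$ to the classes one after another. Take $\nu=\nu_k$ and $\lambda=\Delta$, and let $O$ be the retained part of the classes already treated. Give different classes disjoint sets of modes. All modes are then separated on $[s_k,s_{k+1}]$, so the induction continues.

On the final event, $\|\tilde U_t-\nu_k\|\le2\Delta$ on the $k$-th interval. Hence
$$X_{s_{k+1}}-X_{s_k}=\Delta\,b(\hat X_k,\nu_k)+\sigma(\hat X_k)(\xi_{s_{k+1}}-\xi_{s_k})+O(\Delta^2),$$
with constants depending only on $b,\sigma,R$. The readings have error at most $\Delta^2$. Summing over $k$ gives $\sup_t|\hat\xi_t-\xi_t|=O(\Delta)$. The maps $\phi_i$ are Lipschitz, so $\sup_{t<T}\|\tilde U_t-U_t\|=O(\Delta)$ on an event of probability at least $1-2\varepsilon$.

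Now apply Lemma 3.5, and let $\Delta$ and then $\varepsilon$ tend to zero. Lemma 3.1(i) gives convergence of the states. ∎

### 5.2 Stationary Policies with Three Inputs

To remove the dependence on time, the state must also carry a clock. A free flight from a known point reveals the direction of the velocity, but not its size. However, once a direction orthogonal to the velocity is known, we can push along it at a known speed. The displacement in that direction then measures time.

**Theorem 5.2.** *Suppose that (A1), (A2) and (I3) hold, that $\xi$ has $C^1$ paths, and that $X_0$ is deterministic. Then Lipschitz stationary policies are dense.*

*Proof.* Condition (I3) implies (I2). By Theorem 5.1, it suffices to approximate the closed loop of a Lipschitz Markov policy $h$. From now on norms are Euclidean, and $Y=\Pi X$.

**Step 1: Parameters.** Fix $\varepsilon,\lambda\in(0,1)$. Restrict to an event of probability at least $1-\varepsilon$ on which $|X|$, $|\dot X|$ and $|\dot Y|$ are at most $R$ on $[0,T+1]$, for every control. Apply Lemma 3.3 to $[-R,R]^d$. We look for a policy of the form
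$$\bar h(x)=(1-\lambda)\,h(\Theta(\Pi x),x)+\lambda\,\mu(x,a(\Pi x)/\lambda).$$
Under this policy $\dot Y=V+a(Y)$, where
$$V_t=\Pi\big[b\big(X_t,(1-\lambda)h(\Theta(Y_t),X_t)+\lambda\mu_0\big)+\sigma(X_t)\dot\xi_t\big].$$
We will have $\Theta(Y_0)=0$, so $V_0$ is a fixed random variable.

Let $\kappa>0$ be small and put $\eta=\kappa^2$. Constants in $O(\cdot)$ will not depend on $\kappa$ or on the node of the tree built below. After discarding probability $\varepsilon$, we may assume that $|V_0|\notin(0,3\kappa)$ and that, for some deterministic $\Delta\le\eta$,
$$|\dot\xi_t-\dot\xi_u|\le\eta\quad\text{whenever }t,u\le T+1\text{ and }|t-u|\le2\Delta.$$
Put $N=\lceil2T/\Delta\rceil+2$. By Vitali's covering theorem, there are finitely many disjoint closed caps on the unit sphere, of angular radii at most $\eta$, that cover all but a fraction $\varepsilon/N$ of it.

**Step 2: A random tree in $\mathbb R^3$.** Each node has a position $z$ and a bias $\beta$ with $|\beta|=\sqrt2\kappa$. The root is at $Y_0$ and has any such bias. Every other node has orthonormal vectors $e,n$, and its bias is $\beta=\kappa(e+n)$.

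At each node of generation less than $N$, apply an independent uniform rotation to the system of caps. The children of the node correspond to cap centers $e'$, as follows.

- At the root, use every center, and put $z'=z+\kappa\Delta e'$.
- At any other node, use the centers with $\min(e'\cdot e,\ e'\cdot n)\ge\kappa/(4R)$, and put $z'=z+\kappa\Delta\, e'/(e'\cdot n)$.

The child at $z'$ receives the vector $e'$ and a unit vector $n'$, chosen measurably, that is orthogonal to both $e'$ and $\beta$.

Add the edges $[z,z']$ node by node. Seen from a given node, the existing edges occupy a null set of directions. So, almost surely, edges meet only at common nodes.

For $\delta>0$, attach to each node the half-ball $\{|y-z|<\delta,\ (y-z)\cdot e\ge0\}$, using the whole ball at the root. Attach to each edge the tube
$$\{y:\ |y-z|\ge\delta,\quad 0<(y-z)\cdot e'<|z'-z|,\quad |(y-z)^\perp|<r\}.$$
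Here $\perp$ is the projection orthogonal to $e'$, and $r\le\eta\delta$ is $\delta$ times the sine of the angular radius of the cap.

The tubes leaving a node lie in cones over disjoint caps. At a non-root node they lie in $\{(y-z)\cdot e>0\}$, while the incoming tube lies in $\{(y-z)\cdot e<0\}$. Hence all regions are disjoint when $\delta$ is small enough. Fix a deterministic $\delta\le\kappa\Delta/4$ for which this happens with probability at least $1/2$.

On the ball or half-ball of a node of generation $k$, and on its outgoing tubes, put $\Theta=k\Delta$. Put $a=\beta$ on the ball or half-ball, and
$$a=\beta-A\eta\,(y-z)^\perp/r$$
on the tubes, with $A$ a constant fixed below. Elsewhere put $\Theta=0$ and $a=0$. For small $\kappa$, we have $|a|\le2\kappa\le\lambda\kappa_0$.

**Step 3: Motion along the tree.** We follow the path using the field of each successive region, ignoring overlaps for now. Let $W$ be the value of $V+\beta$ on arrival at a node, computed with that node's $\Theta$. At the root, $|W|\ge\kappa$. We show by induction that at any other node reached before time $T$,
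$$|Y-z|<\eta\delta,\qquad W\cdot n=\kappa+O(\eta),\qquad W\cdot e\ge\kappa/2. \tag{5}$$

For a time $2\Delta$ after arrival, and as long as the next node has not been reached, we have $V+\beta=W+O(\eta)$. The path therefore reaches the spherical boundary after a time $u$ with $\delta/(2R)\le u\le3\delta/\kappa$. If it does so at $z+\delta q$, then
$$\delta q=uW+O(\eta u)+O(\eta\delta).$$
With $v=\delta/u$, this gives $W=vq+O(\eta)$. In particular, $\kappa-O(\eta)\le v\le R+O(\eta)$.

The point $q$ does not depend on the rotation at the current node. With conditional probability at least $1-\varepsilon/N$, it lies in the interior of a cap, with center $e'$. In that case, during the same time interval,
$$V+\beta=ve'+O(\eta). \tag{6}$$
The constant in (6) depends neither on $A$ nor on the constant in (5), and we choose $A$ larger than it. By (5) and (6), the center $e'$ is one of those used in Step 2.

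Inside the tube, the radial velocity near the wall points inward, and the axial velocity is $v+O(\eta)>0$. So the path can leave only through the far end. From the root, this takes time at most $\Delta(1+O(\kappa))$.

From any other node, $n\cdot\dot Y=\kappa+O(\eta)$. The quantity $n\cdot(Y-z)$ starts at $O(\eta\delta)$, stays below $\kappa\Delta+\eta\delta$, and equals $\kappa\Delta+O(\eta\delta)$ at the far end. The passage to the child thus takes time
$$\Delta(1+O(\kappa))<2\Delta. \tag{7}$$

At the child, the change of $\Theta$ alters $V$ by $O(\Delta)$. By (6),
$$W'=ve'-\beta+\kappa(e'+n')+O(\eta).$$
Hence $W'\cdot n'=\kappa+O(\eta)$ and $W'\cdot e'\ge(2-\sqrt2)\kappa-O(\eta)\ge\kappa/2$. The constant in the first estimate comes only from (6) and the change of $\Theta$, so it does not grow with the generation. This proves (5).

By Fubini's theorem, there is a tree with disjoint regions for which the paths that miss the caps at some node have probability at most $2\varepsilon$. Fix this tree. By (7), all other retained paths are still in the tree at time $T$, and $|\Theta(Y_t)-t|=O(\kappa)$ on $[0,T]$. Thus, with probability at least $1-4\varepsilon$,
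$$\sup_{t\le T}\|\bar h(X_t)-h(t,X_t)\|\le2\lambda+O(\kappa). \tag{8}$$

**Step 4: Smoothing.** Mollify $\bar h$ in $x$ to obtain Lipschitz stationary policies. Fix a retained outcome. The closed loop paths are equi-Lipschitz. Every limit point solves the differential inclusion obtained by replacing $\bar h(x)$ with the convex hull of its limit values at $x$.

The path of Step 3 is the only solution of this inclusion. Indeed, $\bar h$ is Lipschitz on each region, and the path lies in the interior of a region except at finitely many times. At those times it crosses the interior of a cap or of the end disc of a tube. By (5) and (6), the velocities on both sides of that surface have strictly positive normal component. Every solution therefore crosses at once.

It follows that the smoothed closed loops converge to this path, and that their controls converge except at the crossing times. Finally, apply Lemma 3.1(ii) to (8), and let $\kappa$, then $\lambda$, then $\varepsilon$ tend to zero. ∎

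### 5.3 Near Optimality

**Corollary 5.3.** *Assume (A3). Under the hypotheses of Theorem 5.1, the infima of $\mathcal J_T$ and $\mathcal J_\alpha$ over Lipschitz Markov policies equal $\mathcal J_T^*$ and $\mathcal J_\alpha^*$. Under those of Theorem 5.2, the same holds for Lipschitz stationary policies. If $\mathbb U\subset\mathbb R^m$ is convex, $b$ is affine in the action and $c$ is convex in it, the policies may be taken $\mathbb U$-valued.*

*Proof.* The cost up to time $T$ is a bounded continuous function of $(X,U)$. The discounted cost after $T$ is at most $\|c\|_\infty e^{-\alpha T}/\alpha$ in absolute value. For the last claim, replace the policy by its barycenter. This leaves the state unchanged and does not increase the cost. ∎

The equality of the infima holds, by the same argument, for the expectation of any bounded continuous functional of $(X,U)$ on $[0,T]$.

## 6 Beyond Colored Noise, and Consequences for Robustness

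In this section $X_0$ is deterministic. An admissible control is *Markov* if $U_t=h(t,X_t)$ for some Borel map $h$ with values in $\mathcal P(\mathbb U)$ and almost every $(t,\omega)$.

### 6.1 Fractional Brownian Noise

The next lemma shows how irregular noise erases what is stored in the fine structure of the state.

**Lemma 6.1.** *Let $0<H<\beta$, let $(\mathcal G_k)$ be increasing $\sigma$-fields, and let $X^n\to X$ in probability in $\mathbb R^d$. Suppose that, for all $n$ and all $k\ge k_0$,*
$$X^n=A+\Sigma N+E,\qquad \|\Sigma^{-1}\|\le C2^{kH},\qquad \mathbb E|E|\le C2^{-k\beta},$$
*where $A,\Sigma$ are $\mathcal G_k$-measurable and $N$ is standard normal and independent of $\mathcal G_k$.*

(i) *If $Z$ is bounded and measurable for some $\mathcal G_k$, then the measures $\mathbb E[Z;X^n\in\cdot\,]$ have densities that converge in $L^1$ to a density of $\mathbb E[Z;X\in\cdot\,]$.*

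(ii) *Suppose that $f_n(X^n)\to G$ in probability, with $f_n$ Borel and $G$ bounded, and that $(X,G)$ is $\bigvee_k\mathcal G_k$-measurable. Then $G$ is a function of $X$.*

*Proof.* Let $\varphi_j$ be the centered Gaussian density with covariance $4^{-j}I$, and put $\psi_j=\varphi_{j+1}-\varphi_j$. Write $m_n=\mathbb E[Z;X^n\in\cdot\,]$ and $m'=\mathbb E[Z;A+\Sigma N\in\cdot\,]$. For large $k$, conditioning on $\mathcal G_k$ gives $\|\nabla m'\|_1\le C2^{kH}$. Since $\psi_j$ has integral zero,
$$\|\psi_j*m_n\|_1\le C\|\nabla\psi_j\|_1\mathbb E|E|+C2^{-j}\|\nabla m'\|_1\le C\big(2^{j-k\beta}+2^{kH-j}\big).$$
Take $k=\lceil aj\rceil$ with $1/\beta<a<1/H$. The bound is then summable in $j$. So $\varphi_j*m_n\to m_n$ in total variation, uniformly in $n$. For fixed $j$, the functions $\varphi_j*m_n$ converge in $L^1$ as $n\to\infty$. This proves (i).

For (ii), truncate $f_n$ and pass to a subsequence that converges weak-$*$ in $L^\infty(\mathbb R^d)$ to some $f$. By (i), $\mathbb E[ZG]=\mathbb E[Zf(X)]$ for every $Z$ as above. Hence $G=f(X)$. ∎

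**Theorem 6.2.** *Assume (A1) and (A2), and let $\xi$ be a fractional Brownian motion with Hurst index $H\in(0,1)$. Suppose either that $\sigma$ is constant, or that $H>1/3$, $\sigma\in C_b^3$ and (1) is driven by the canonical rough path lift. If the $U^n$ are Markov controls and $(X^n,U^n)\to(X,U)$ for an admissible $U$, then $U$ is Markov.*

*Proof.* Use the Mandelbrot–Van Ness representation [14] of $\xi$ in terms of a two-sided Wiener process. Fix $t>0$, and let $\mathcal G_k$ be generated by the increments of that process before $s=t-2^{-k}$. Given $\mathcal G_k$, the increment $\xi_t-\xi_s$ is Gaussian with covariance $c_H(t-s)^{2H}I$, where $c_H>0$. Uniformly over controls,
$$\mathbb E\big|X_t-X_s-\sigma(X_s)(\xi_t-\xi_s)\big|\le C(t-s)^\beta\quad\text{for some }\beta>H. \tag{9}$$

For constant $\sigma$, (9) holds with $\beta=1$. Otherwise, choose $\gamma$ with $\max(1/3,H/2)<\gamma<\min(H,1/2)$. The a priori estimate for rough differential equations [10, Section 8.4] bounds the remainder in (9) by $(t-s)^{2\gamma}$ times a polynomial in the $\gamma$-Hölder rough path norm. It is applied to the driver $(\xi,\int b\,dt)$, whose second component has Lipschitz constant at most $\|b\|_\infty$. The rough path norm of $\xi$ has all moments [10, Chapter 10], so (9) holds with $\beta=2\gamma$. Thus Lemma 6.1 applies to $X^n_t$.

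Write $U^n_t=h_n(t,X^n_t)$. By compactness of Young measures, there are a subsequence and a Borel map $h$ such that $\phi(h_n)\to\phi(h)$ weak-$*$ in $L^\infty([0,T]\times\mathbb R^d)$, for every $\phi\in C(\mathbb U)$. Let $s<t$, and let $Z$ be bounded and $\mathcal F_s$-measurable. Lemma 6.1(i) and dominated convergence give
$$\mathbb E\Big[Z\int_s^t\big(\phi(U_r)-\phi(h(r,X_r))\big)dr\Big]=0 .$$
The integral from $0$ to $t$ is therefore a Lipschitz martingale, so it vanishes. A countable dense set of functions $\phi$ gives $U_t=h(t,X_t)$ almost everywhere. ∎

To exhibit a loss of performance, we use a *test problem* with a small parameter $\theta>0$:
$$X_0=0,\quad \sigma=I,\quad \mathbb U=[-1,1]^d,\quad b(x,\zeta)=\zeta,\quad c=\tfrac12|\zeta|^2,\quad \Psi(x)=\theta\cos x_1 .$$
It satisfies (I2) when $d\ge2$ and (I3) when $d\ge3$.

**Theorem 6.3.** *In each of the following cases, and in every dimension, there is $c_0>0$ such that, for all small $\theta$, every control in the stated class has cost at least $\mathcal J_T^*+c_0\theta^2$ in the test problem.*

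(a) *The noise is a fractional Brownian motion with $H\ne1/2$, and the class consists of all Markov controls.*

(b) *The horizon is $T=3$, the noise is a certain Gaussian process whose paths are absolutely continuous and are smooth except at $t=1$, and the class consists of all Lipschitz Markov policies.*

*Proof.* Let $u_t$ be the barycenter of $U_t$, and put $G_t=\mathbb E[\sin\xi^1_T\mid\mathcal F_t]\,e_1$. With norms in $L^2(dt\otimes\mathbb P)$, Taylor's formula and Jensen's inequality give
$$\mathcal J_T(U)\ge\theta\,\mathbb E\cos\xi^1_T+\tfrac12(1-\theta T)\|u\|_2^2-\theta\langle u,G\rangle .$$
For the ordinary control $u=\theta G$, the reverse inequality holds with $1+\theta T$ in place of $1-\theta T$. Completing the square yields
$$\mathcal J_T^*=\theta\,\mathbb E\cos\xi_T^1-\tfrac12\theta^2\|G\|_2^2+O(\theta^3). \tag{10}$$

If the theorem fails, there are $\theta_n\to0$ and controls in the class with excess cost $o(\theta_n^2)$. The completed square then shows that $u^n/\theta_n\to G$ in $L^2$. In particular $X^n\to\xi$. Along a subsequence, $u^n_t/\theta_n\to G_t$ in probability for almost every $t$.

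(a) By Lemma 6.1(ii), $G_t$ is a function of $\xi_t$ for some $t\in(0,T)$. Its first coordinate is a positive multiple of $\sin m_t$, where $m_t=\mathbb E[\xi_T^1\mid\mathcal F_t]$. The pair $(m_t,\xi_t)$ is Gaussian, so this forces $m_t=a\xi_t^1$ for a constant $a$. Taking covariances with $\xi^1_s$ gives
$$s^{2H}+T^{2H}-(T-s)^{2H}=a\big(s^{2H}+t^{2H}-(t-s)^{2H}\big),\qquad 0<s\le t .$$
The left side is positive and smooth near $s=t$. Since $2H\ne1$, the right side has unbounded second derivative there unless $a=0$. This is a contradiction.

(b) Let $Z_1,Z_2,\dots$ be independent standard normal vectors. On $[1-2^{-k+1},1-2^{-k}]$, let $\xi$ move by $2^{-k/2}Z_k$, following a rescaled smooth increasing profile that is constant near its endpoints. Let $\xi$ be constant on $[1,2]$, and let it move by $Z_1$ on $[2,3]$ in the same way. The paths are absolutely continuous because $\sum_k2^{-k/2}|Z_k|<\infty$.

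Lemma 6.1 applies to $X^n_1$, with $\mathcal G_k=\sigma(Z_1,\dots,Z_k)$, $H=1/2$ and $\beta=1$. For $t\in[1,2]$, uniqueness for the closed loop equation makes $u^n_t$ a function of $X^n_1$. So $G^1_t=\sin(\xi^1_1+Z^1_1)$ is a function of $\xi_1$. This is false, because $Z_1$ has a nondegenerate Gaussian law given $\xi_1$. ∎

### 6.2 The Number of Inputs

**Proposition 6.4.** *There is a smooth noise for which Lipschitz Markov policies are not near optimal in a finite horizon problem with one input, and Lipschitz stationary policies are not near optimal in a finite horizon problem with two inputs.*

*Proof.* Let $T=3$, $X_0=0$, $\sigma=I$ and $c=0$. Let $\xi_t=Sf(t)e_1$, where $S=\pm1$ with equal probabilities. Here $f$ is smooth, with $f(0)=0$, $f=-3/2$ on $[1,2]$, and $f(3)=4$.

For one input, take $\mathbb U=[-1,1]$, $b=\zeta e_1$ and $\Psi=-\min(|x_1|,7)$. The control $u=S$ is optimal, and any control has excess cost $\mathbb E\int_0^3(1-Su_t)\,dt$. An $\varepsilon$-optimal path therefore stays within $2\varepsilon$ of $S(t-3/2)e_1$ on $[1,2]$. For small $\varepsilon$, the paths for $S=1$ and $S=-1$ exchange their order during this interval. Under a Lipschitz Markov policy they solve the same differential equation there, which contradicts uniqueness.

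For two inputs, take $\mathbb U=[-1,1]^2$ and $b=\zeta_1e_1+\zeta_2e_2$, and subtract $\max(-3,\min(x_2,3))$ from $\Psi$. On $[1,2]$, near optimal paths are uniformly close to the two planar segments $(S(t-3/2),t)$, which cross transversally. So the paths pass through a common point, at times close to $3/2$. Under a Lipschitz stationary policy they solve the same autonomous equation. They must then also agree after a further time $1/4$, when their first coordinates are close to $1/4$ and $-1/4$. This is a contradiction. ∎

### 6.3 Application: The Karhunen–Loève Approximation

Let $W^n$ be the $n$-term Karhunen–Loève approximation of a Brownian motion $W$ on $[0,1]$. Its lift $\mathbf W^n$ converges to the Stratonovich lift $\mathbf W$ in the rough topology [15, Proposition 4.2]. For a rough path $\mathbf w$, let $\Phi(\mathbf w)$ be the optimal cost on $[0,1]$ when the whole of $\mathbf w$ is known in advance. If $\sigma\in C^3_b$ and $c,\Psi$ are uniformly continuous, then $\Phi$ is continuous [7, Theorem 3 and its proof].

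**Corollary 6.5.** *Assume these conditions, (A1)–(A3) and (I2). Let $\mathcal J^{n,M}$ be the optimal cost on $[0,1]$, under the noise $W^n$, over Markov policies with Lipschitz constant at most $M$. Then*
$$\lim_{n\to\infty}\ \lim_{M\to\infty}\mathcal J^{n,M}=\mathbb E\,\Phi(\mathbf W).$$
*In the test problem with $d\ge2$ and small $\theta$, this limit is strictly below the Brownian optimal cost.*

*Proof.* The path $W^n$ is a trigonometric polynomial, so its restriction to any interval $[0,s]$ with $s>0$ determines it. Choose a nearly optimal control for each path, measurably, from a countable dense family. Replacing it by a constant on $[0,s]$, with $s$ small, makes it admissible and changes its cost little. The optimal admissible cost is therefore $\mathbb E\,\Phi(\mathbf W^n)$. Corollary 5.3 and bounded convergence give the limit.

For the last claim, apply (10) to Brownian motion with its own filtration, and with the constant filtration $\mathcal F_1$. The norm $\|G\|_2$ is strictly larger in the second case. ∎

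The cost of any fixed Lipschitz policy converges to its Brownian cost. In the test problem it is therefore beaten, for all large $n$ and by a fixed margin, by other Lipschitz policies. These may be taken $\mathbb U$-valued by Corollary 5.3. So the uniform Lipschitz bound on the competing policies in the finite horizon theorem of [15] cannot be removed.

## 7 Conclusion

With two inputs and a noise with càdlàg derivative, restricting to Lipschitz Markov policies does not change the optimal cost. With three inputs, a continuous derivative and a deterministic initial state, the same is true of stationary policies. For fractional Brownian noise with $H\ne1/2$, the restriction can cause a strictly positive loss. This separates fractional Brownian motion from the other three approximations in [15], although all four converge to Brownian motion in the rough topology.

The policies constructed here depend on the law of the noise and of the initial state, and we give no bound on their Lipschitz constants. We have not proved Theorem 5.2 for noise derivatives with jumps, and we have not treated the average cost criterion.
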